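\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1}:\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\St}{\mathrm{St}}

\title{Fisher Information Matrix of Heavy-Tailed Sums Close to the Normal
Distribution, and the Cost of Detecting Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stable family the Fisher information about the exponent $\alpha$
diverges as $\alpha\uparrow2$, at a rate found by Nagaev and Shkol'nik (1988)
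and Matsui (2005). We study the sums which stable laws approximate. The $n$
summands are i.i.d.\ with a smooth density having two power tails of index
$\alpha$ and a power remainder, so that $\alpha=2$ is an interior point. We
obtain the asymptotic information matrix of the sum, uniformly for
$2-o(1)\le\alpha\le A<4$. When only location, scale and $\alpha$ are unknown,
the divergence becomes a peak of width $1/\log n$ with an explicit profile, and
the information at $\alpha=2$ is asymptotic to $\log n/(32\log\log n)$. We then
let the density of the summands be unknown in a nonparametric class, with $n$
large and known. We find, up to constant factors, the number of observed sums
needed to distinguish $2-\Delta_0\le\alpha\le2-\delta$ from
$2+\delta\le\alpha\le A$, where $\Delta_0$ is a small constant. The answer
covers every $0<\delta\le\Delta_0$ outside an interval whose endpoints are both
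of order $(\log n)^{-2}$. Across this interval the number of observations
increases by a factor of order $(\log n)^2$.
\end{abstract}
\begin{center}\small
{\bf Keywords}\\
Heavy-tailed sums, information matrix, infinite variance, minimax testing,
stable distributions, tail index.
\end{center}

\section{Notation and preliminaries}

A stable distribution is usually fitted because each observation is thought to
be the total of many independent shocks. The main question put to the fit is
whether $\alpha<2$, that is, whether the shocks have infinite variance. In the
interior of the parameter space likelihood theory is regular (DuMouchel (1973),
Matsui (2019)). At the normal distribution it is not, as DuMouchel (1975, 1983)
observed. Nagaev and Shkol'nik (1988) found the rate at which the information
diverges for symmetric laws. Matsui (2005) treated every skewness $|\beta|<1$
and obtained, as $\Delta=2-\alpha\downarrow0$,
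\begin{equation}\label{matsui}
I_{\alpha\alpha}\sim\frac1{4\Delta\log(1/\Delta)},\qquad
I_{\beta\beta}\sim\frac{\Delta}{4(1-\beta^2)\log(1/\Delta)} .
\end{equation}
This suggests that infinite variance is unusually easy to detect. However, the
passage to the stable limit has merged all shocks with $\alpha\ge2$ into a
single point. The stable family therefore cannot tell us whether the effect is
present in the sums themselves, or whether it survives ignorance of the
distribution of the shocks.

We answer both questions for shocks with two regular power tails. Theorem
\ref{t:info} gives the information matrix of a sum of $n$ shocks on both sides
of $\alpha=2$. It shows that (\ref{matsui}) is one flank of a finite peak.
Theorem \ref{t:test} gives the number of observations needed to decide whether
the variance is finite, when $n$ is known and the density of the shocks is not.
The large information can be used, up to a constant factor, down to a resolution
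of order $(\log n)^{-2}$ in $\alpha$. At finer resolutions a factor
$(\log n)^2$ of it is lost.

The approximation of the law of a sum by a normal term plus one large summand
goes back to Nagaev (1969) and Rozovskii (1989); see Berger, Birkner and Yuan
(2023) for recent work. Theorem \ref{t:dens} is a statement of this type, and it
is proved by the classical devices of truncation and exponential tilting.
Information requires in addition an approximation of the \emph{difference} of
two such laws, with an error proportional to that difference. This is Theorem
\ref{t:pert}. The closest results on information that we know, besides
(\ref{matsui}), are those of A\"{\i}t-Sahalia and Jacod (2008, 2012) for small
increments of Brownian motion plus a stable process of fixed index. Their rate
for the index has the same form as Corollary \ref{c:peak}(iii). Bobkov,
Chistyakov and G\"otze (2014a, b) studied the information in a sum about
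location. For shocks that are observed individually, the best rate for the tail
index is due to Hall and Welsh (1984).

Fix $0<\rho<1$, $3\le A<4$ and $K\ge1$. Let $\cP$ be the class of $C^1$
probability densities $p$ with mean zero and $|p|+|p'|\le K$ such that, for
$\pm x\ge1$,
\begin{equation}\label{class}
p(x)=c_\pm|x|^{-1-\alpha}\{1+r(x)\},\qquad |r(x)|+|xr'(x)|\le K|x|^{-\rho},
\end{equation}
where $1/K\le c_\pm\le K$ and $2-\Delta_0\le\alpha\le A$. We observe
$\mu+\sigma S_n$, where $\mu\in\mathbf R$, $\sigma>0$, and $S_n$ is the sum of
$n$ independent variables with density $p$. Throughout,
$\Delta_0\le\min(\rho/2,1/4)$ is sufficiently small and $n$ is sufficiently
large, depending only on $\rho,A,K$. The constants $C$, and those implied by
$O$, $\lesssim$ and $\asymp$, also depend only on $\rho,A,K$. We write $\phi$
for the density of $N(0,1)$ and
\[
\br x=1+|x|,\quad L=\log n,\quad\Delta=2-\alpha,\quad c=c_++c_-,\quad
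\beta=(c_+-c_-)/c .
\]
Here $\Delta$ may have either sign.

A family $p(x;\theta)\in\cP$, with $\theta$ in an open subset of a Euclidean
space, is called \emph{smooth} if $p$ is $C^1$ in $(x,\theta)$, $\alpha$ and
$c_\pm$ are $C^1$ in $\theta$, and
\[
|\partial_\theta p|+|\partial_\theta\alpha|+|\partial_\theta c_\pm|\le K,\qquad
|\partial_\theta r(x;\theta)|\le K|x|^{-\rho}\quad(|x|\ge1).
\]
Student's densities $\St_\alpha$ with $\alpha$ degrees of freedom are an example
when $K$ is large. A dot denotes the derivative in a given direction of the
parameter space.

We standardize $S_n$ by its truncated variance. Put
\[
a=\frac1c\int x^2\{p(x)-c_\pm|x|^{-1-\alpha}1(|x|>1)\}dx,\qquad
U(x)=c\Big(a+\int_1^xy^{1-\alpha}dy\Big).
\]
Then $|a|\lesssim1$, and $|\dot a|\lesssim|\dot\theta|$ in a smooth family. Let
$B=e^b$ be the largest root of $B^2=nU(B)$, and let $f$ be the density of
$T=S_n/B$. Define
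\begin{equation}\label{defs}
\eps_\pm=nc_\pm B^{-\alpha},\quad\eps=\eps_++\eps_-,\quad
\tau=\sqrt{2\log(1/\eps)},\quad\lambda=\frac{\eps}{\alpha\tau^\alpha},\quad
m=\frac1\Delta-\frac b{e^{\Delta b}-1},
\end{equation}
with $m=b/2$ at $\Delta=0$. The number $\eps$ is the weight of the tails of $T$.
To first order, $\tau$ is the point where they overtake the normal density, and
$\lambda$ is the probability that some standardized summand exceeds $\tau$ in
absolute value.

\begin{lem}\label{l:norm}
We have $n^{1/2}\lesssim B\lesssim n^{2/3}$. With $G=\int_0^be^{\Delta y}dy$ we
have $a+G\asymp G\gtrsim1$ and
\begin{equation}\label{eps}
\frac1\eps=e^{-\Delta b}(a+G)\asymp\int_0^be^{-\Delta y}dy .
\end{equation}
Moreover $B$ is a $C^1$ function of $(\alpha,c,a)$, with
$|\dot b|\lesssim L(|\dot\alpha|+|\dot c|+|\dot a|)$ and
\begin{equation}\label{deps}
\frac{\dot\eps}\eps=-\{m+O(1)\}\dot\alpha
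-\frac{(1-a\Delta)\dot c/c+\alpha\dot a}{(2-\eps)(a+G)} .
\end{equation}
If $|\Delta|\lesssim1/L$, these statements hold for arbitrary bounded $a$ and
$\log c$.
\end{lem}

In particular $\eps\asymp1/m\asymp\max(\Delta,1/L)$ for $\Delta\ge0$, and
$m\asymp L$ for $\Delta\le0$. Thus $\eps\to0$ exactly when $n\to\infty$ and
$\max(\Delta,0)\to0$. By $o(1)$ we mean a quantity which tends to $0$ uniformly
as $\eps\to0$.

We shall work with the intensity $\nu$ of the standardized summands and its
pure power approximation $\nu^\circ$:
\[
\nu(y)=nBp(By),\qquad\nu^\circ(y)=\eps_\pm|y|^{-1-\alpha}\quad(\pm y>0).
\]
Then $f=(\nu/n)^{*n}$, and $\nu(y)=\nu^\circ(y)\{1+r(By)\}$ for $|y|\ge1/B$. The
equation for $B$ is equivalent to
\begin{equation}\label{unit}
\int_{|y|\le1}y^2\nu\,dy+\int_{|y|>1}y^2(\nu-\nu^\circ)\,dy=1 .
\end{equation}

Section 2 approximates $f$ and $f'$, and Section 3 treats perturbations of
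$\nu$. Section 4 contains the information matrix and Section 5 the testing
problem. All lemmas are proved in the Appendix.

\section{Density and derivative of sums close to the normal distribution}

In Section 5 we interpolate linearly between two intensities, so we use
conditions which are preserved by convex combinations. Define $\eta>0$ by
$1/(A-2)=1/2+2\eta$. For small $\eps$ and $3/2\le\alpha\le4$ put
$\kappa=\eps^{1/2+\eta}$. A $C^1$ function $\nu\ge0$ with $\int\nu=n$ and
$\int y\nu=0$ is called \emph{$(\eps,\alpha)$-admissible} if
\begin{align}
&\nu(y)+|y\nu'(y)|\le C\eps|y|^{-1-\alpha}\qquad(|y|\ge1),\label{A1}\\
&\Big|\int_{|y|\le1}y^2\nu-1\Big|+\int_{|y|\le1}|y|^3\nu\le\kappa,\label{A2}\\
&n-\Big|\int e^{ity}\nu\,dy\Big|\ge\frac{\min(|t|,n)}C\quad(|t|\ge1),\qquad
\int|\nu'|\le n^3.\label{A3}
\end{align}
Fix a smooth function $0\le\chi\le1$ which equals $1$ on $[-1,1]$ and vanishes
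outside $[-2,2]$. Put
\[
w=(1-\chi)\nu,\qquad q_j=(\chi\nu/n)^{*j},
\]
where $q_0=\delta_0$ is the unit mass at $0$.

\begin{thm}\label{t:dens}
If $\nu$ is $(\eps,\alpha)$-admissible and $f=(\nu/n)^{*n}$, then uniformly in
$x\in\mathbf R$
\begin{align*}
f(x)&=\phi(x)+w(x)+O\big(\kappa^{1/4}\phi(x)+\eps\br x^{-2-\alpha}\big),\\
f'(x)&=\phi'(x)+O\big(\kappa^{1/4}\phi(x)+\eps\br x^{-2-\alpha}\big).
\end{align*}
\end{thm}

The first of the next three lemmas shows that the theorem applies to $\cP$. The
other two deal with the small and the large summands.

\begin{lem}\label{l:adm}
For $p\in\cP$ the function $\nu(y)=nBp(By)$ is $(\eps,\alpha)$-admissible, with
$\eps$ as in (\ref{defs}).
\end{lem}

\begin{lem}\label{l:small}
Let $\nu$ be $(\eps,\alpha)$-admissible.
\begin{itemize}
\item[(i)] $\int e^{|x|}q_j(dx)\lesssim1$ for $0\le j\le n$.
\item[(ii)] $|q_n-\phi|+|q_n'-\phi'|\lesssim\kappa^{1/4}\phi+\eps^2e^{-|x|}$.
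\item[(iii)] Let $D$ be a signed measure on $[-2,2]$ with
$|\int e^{zy}D(dy)|\le\br z^3e^{2|\mathrm{Re}\,z|}$ for all complex $z$. Then
$|D*q_j(x)|\lesssim e^{-3x^2/8}+\eps^2e^{-|x|}$ for $n/3\le j\le n$.
\end{itemize}
\end{lem}

\begin{lem}\label{l:conv}
For $C^1$ functions put
$[h]=\sup_x\{\br x^{1+\alpha}|h(x)|+\br x^{2+\alpha}|h'(x)|\}$. Then
\[
[h_1*h_2]\lesssim[h_1][h_2],\qquad
\Big|h_1*h_2-h_2\!\int\! h_1-h_1\!\int\! h_2\Big|
\lesssim[h_1][h_2]\br x^{-2-\alpha}.
\]
If $Q$ is a signed measure with $\int\br z^7|Q|(dz)\le1$, then
$[Q*h]\lesssim[h]$ and $|Q*h-Q(\mathbf R)h|\lesssim[h]\br x^{-2-\alpha}$.
\end{lem}

\begin{pf}{Theorem \ref{t:dens}}
For $l=n-1$ or $n$ the binomial theorem gives
\begin{equation}\label{binom}
(\nu/n)^{*l}=q_l+g_l,\qquad
g_l=\sum_{k=1}^l\binom lk n^{-k}\,q_{l-k}*w^{*k}.
\end{equation}
Put $W=\int w$. By (\ref{A1}), $[w]\lesssim\eps$. Induction with Lemma
\ref{l:conv} shows that
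\[
[w^{*k}]\le(C\eps)^k,\qquad
w^{*k}=kW^{k-1}w+O\big(k(C\eps)^k\br x^{-2-\alpha}\big).
\]
We convolve with $q_{l-k}$, using Lemma \ref{l:small}(i) and Lemma \ref{l:conv},
and sum over $k$. Since $\binom lkn^{-k}\le1/k!$ and
$\sum_k\binom nkn^{-k}(1-W/n)^{n-k}kW^{k-1}=1$, we obtain
\begin{equation}\label{g}
[g_l]\lesssim\eps,\qquad g_n=w+O(\eps\br x^{-2-\alpha}).
\end{equation}
Lemma \ref{l:small}(ii) completes the proof.
\end{pf}

On $|x|\le\tau/2$ we have $\phi(x)\gtrsim\eps^{1/4}$. Hence Theorem \ref{t:dens}
has the following consequence.

\begin{cor}\label{c:dens}
For $p\in\cP$ we have $f=(1+o(1))\phi$ on $|x|\le\tau/2$ and
$f=(1+o(1))(\phi+\nu^\circ)$ on $|x|\ge\tau/2$. In particular
$f\asymp\phi+\eps\br x^{-1-\alpha}$.
\end{cor}

\section{Derivatives of the density with respect to the law of the summands}

If $\nu$ moves in the direction $\zeta$, then $f$ moves in the direction
$\zeta*(\nu/n)^{*(n-1)}$. We measure $\zeta$ by
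\[
\|\zeta\|=\Big|\int_{|y|\le1}y^2\zeta\Big|+\int\min(|y|^3,|y|)\,|\zeta|
+n^{-3}\int|\zeta| .
\]

\begin{thm}\label{t:pert}
Let $\nu$ be $(\eps,\alpha)$-admissible, and let $\zeta$ be a function with
$\|\zeta\|<\infty$ and $\int\zeta=\int y\zeta=0$. Suppose that there are a $C^1$
function $\zeta^\circ$ on $|y|\ge1$ and numbers $d_1,d_2\ge0$, $0\le\rho'\le1$,
such that for $|y|\ge1$
\[
|\zeta^\circ|+|y(\zeta^\circ)'|\le d_1\eps|y|^{-1-\alpha}\log(2+|y|),\qquad
|\zeta-\zeta^\circ|\le d_2\eps|y|^{-1-\alpha-\rho'} .
\]
Then $\zeta*(\nu/n)^{*(n-1)}=(1-\chi)\zeta^\circ+O(E)$ on $\mathbf R$, where
\[
E(x)=\frac{\eps}{\br x^{1+\alpha}}
\Big\{\frac{d_1\log(2+|x|)+\|\zeta\|}{\br x}+\frac{d_2}{\br x^{\rho'}}\Big\}
+\|\zeta\|e^{-3x^2/8}.
\]
\end{thm}

For smooth families the hypotheses are supplied by the following lemma.

\begin{lem}\label{l:dot}
There is $\eta'>0$ such that in a smooth family $\zeta=\dot\nu$ and
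$\zeta^\circ=\dot\nu^\circ$ satisfy the hypotheses of Theorem \ref{t:pert} with
$\rho'=0$ and
\[
d_1\lesssim d,\qquad d_2\lesssim n^{-\eta'}|\dot\theta|,\qquad
\|\dot\nu\|\lesssim\eps d+\kappa n^{-\eta'}|\dot\theta|,
\]
where $d=|\dot\eps_+/\eps_+|+|\dot\eps_-/\eps_-|+|\dot\alpha|$.
\end{lem}

\begin{pf}{Theorem \ref{t:pert}}
Put $\zeta_1=(1-\chi)\zeta$, $\zeta_1^\circ=(1-\chi)\zeta^\circ$ and
$D=\chi\zeta+(\int\zeta_1)\delta_0$. The signed measure $D$ has total mass zero.
With $q=q_{n-1}$ and $g=g_{n-1}$ as in (\ref{binom}), the function to be
estimated is $H_1+H_2+H_3+H_4$, where
\[
H_1=D*q-q\!\int\!\zeta_1,\quad H_2=D*g,\quad H_3=\zeta_1*q,\quad
H_4(x)=\int\zeta_1(y)\{g(x-y)-g(x)\}dy .
\]

\step{Estimate of $H_1$}
We have $\int y\chi\zeta=-\int y\zeta_1$. Expanding $e^{zy}$ to second order
therefore gives
$|\int e^{zy}D(dy)|\lesssim\|\zeta\|\br z^3e^{2|\mathrm{Re}\,z|}$. Lemma
\ref{l:small}(iii), applied to $D$ and to $\delta_0$, yields $H_1=O(E)$.

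\step{Estimate of $H_2$}
For $1\le k\le n-1$ the measure $Q_k=D*q_{n-1-k}$ has mass zero, and
$\int\br z^7|Q_k|(dz)\lesssim k^3\|\zeta\|$. If $n-1-k\ge n/3$, this bound
follows from Lemma \ref{l:small}(iii). Otherwise $k\ge n/2$, and it follows from
Lemma \ref{l:small}(i) and $|D|(\mathbf R)\le n^3\|\zeta\|$. By Lemma
\ref{l:conv},
$|Q_k*w^{*k}|\lesssim k^3\|\zeta\|(C\eps)^k\br x^{-2-\alpha}$. Summing over $k$
gives $H_2=O(E)$.

\step{Estimate of $H_3$}
The mean value theorem and $\br x\le\br{x-z}\br z$ give
$|\zeta_1(x-z)-\zeta_1^\circ(x)|\lesssim\br z^8E(x)$. By Lemma \ref{l:small}(i),
$H_3=\zeta_1^\circ\int q+O(E)$.

\step{Estimate of $H_4$}
For $|x|\le1$ we have $H_4=O(\eps\|\zeta\|)$ and $\zeta_1^\circ=0$. Let $x>1$;
the case $x<-1$ is symmetric. For $y\le x/2$, (\ref{g}) gives
$|g(x-y)-g(x)|\lesssim\eps|y|x^{-2-\alpha}$, so this range contributes $O(E)$.
So does the term $g(x)\int_{y>x/2}\zeta_1$, because
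$\int_{y>x/2}|\zeta_1|\le2\|\zeta\|/x$. For $y>x/2$ we have
$|\zeta_1(y)-\zeta_1^\circ(x)|\lesssim\br{x-y}E(x)$. Also
$\int\br zg\lesssim\eps$ and $\int_{z\ge x/2}g\lesssim\eps/x$. Hence
$H_4=\zeta_1^\circ\int g+O(E)$.

Since $\int q+\int g=1$, the theorem follows.
\end{pf}

\section{Information matrix of heavy-tailed sums}

Let $I_n$ be the Fisher information matrix of one observation of
$\mu+\sigma S_n$ about $(\mu,\sigma,\theta)$. We regard it as a quadratic form
in $(\dot\mu,\dot\sigma,\dot\theta)$. Put $s=\sigma B$, so that the observation
is $\mu+sT$. We hold $\tau$ fixed when differentiating $\lambda$:
\[
\frac{\dot\lambda}\lambda=\frac{\dot\eps}\eps
-\Big(\log\tau+\frac1\alpha\Big)\dot\alpha .
\]

\begin{thm}\label{t:info}
Uniformly over smooth families and over all directions,
\[
I_n=(1+o(1))J+O\big(n^{-\eta'}\lambda|\dot\theta|^2\big),
\]
where
\[
J=\Big(\frac{\dot\mu}s\Big)^2+2\Big(\frac{\dot s}s\Big)^2
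+\lambda\Big\{\Big(\frac{\dot\lambda}\lambda\Big)^2
+\frac{\dot\beta^2}{1-\beta^2}+\Big(\frac{\dot\alpha}\alpha\Big)^2\Big\}.
\]
\end{thm}

The first two terms are the information in a $N(\mu,s^2)$ variable. The other
three are the information in the number, the signs and the sizes of the points
of a Poisson process with intensity $\nu^\circ$ on $|y|>\tau$.

We denote by $I_n^*$ the efficient information about $\alpha$, that is, the
minimum of $I_n$ subject to $\dot\alpha=1$. Put $\Psi(u)=u/(1-e^{-u})$, with
$\Psi(0)=1$.

\begin{cor}\label{c:peak}
In a smooth family with $\theta=\alpha$ we have $I_n^*=(1+o(1))\lambda m^2$. In
particular the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\Delta\to0$ and $\Delta\log n\to\infty$, then
$I_n^*\sim1/\{4\Delta\log(1/\Delta)\}$.
\item[(ii)] If $\frac12\Delta\log n\to u\in\mathbf R$, then
\[
I_n^*\sim\frac{\log n}{8\log\log n}\,\frac{\Psi'(u)^2}{\Psi(u)} .
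\]
At $\alpha=2$ the right side is $\log n/(32\log\log n)$.
\item[(iii)] If $\alpha\in(2,A]$ is fixed and $p$ has variance $\sigma_p^2$, then
\[
I_n^*\sim\frac{c}{4\alpha\{(\alpha-2)\sigma_p^2\}^{\alpha/2}}\;
n^{1-\alpha/2}(\log n)^{2-\alpha/2}.
\]
\end{itemize}
\end{cor}

In case (i) we have $\lambda\sim\Delta/\{4\log(1/\Delta)\}$, so the term
$\lambda\dot\beta^2/(1-\beta^2)$ also agrees with (\ref{matsui}). The
off-diagonal entries in Matsui (2005) are negligible relative to the geometric
means of the diagonal ones, and Theorem \ref{t:info} does not resolve them.

One further parameter in the body of $p$ can remove the peak. Consider the
family, smooth for large $K$,
\begin{equation}\label{mix}
p(x;\alpha,\gamma)=\gamma\,\St_\alpha(x)+(1-\gamma)\phi(x),\qquad
|\alpha-2|\le\Delta_0,\quad 1/3<\gamma<2/3 .
\end{equation}

\begin{cor}\label{c:trough}
In the family (\ref{mix}) with $\gamma$ unknown, if $n\to\infty$ and
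$\frac12\Delta\log n\to u\in\mathbf R$, then
$I_n^*\sim\Psi(u)/(8\log n\,\log\log n)$.
\end{cor}

\begin{pf}{Theorem \ref{t:info}}
Write $|h|_f^2=\int h^2/f$. Locally in $\theta$, the functions $\nu$ and
$\partial_\theta\nu$ have bounded integrable majorants. We may therefore
differentiate under the convolution, and
\[
I_n=\Big|-\frac{\dot\mu}sf'-\frac{\dot s}s(xf)'+\dot f\Big|_f^2,\qquad
\dot f=\dot\nu*(\nu/n)^{*(n-1)} .
\]
Put $d_*=|\dot\lambda/\lambda|+|\dot\beta|+|\dot\alpha|$. Then
$J\asymp(\dot\mu/s)^2+(\dot s/s)^2+\lambda d_*^2$, and the number $d$ of Lemma
\ref{l:dot} satisfies $d\lesssim d_*\log\tau$.

\step{Location and scale}
Theorem \ref{t:dens} and Corollary \ref{c:dens} give
\[
|f'+x\phi|_f+|(xf)'+(x^2-1)\phi|_f=o(1).
\]
By dominated convergence, the Gram matrix of $x\phi$ and $(x^2-1)\phi$ for this
norm is $\mathrm{diag}(1,2)+o(1)$.

\step{Reduction of $\dot f$ to the tails}
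Let $h=\dot\nu^\circ\,1(|x|>\tau)$. We claim that
\begin{equation}\label{red}
|\dot f-h|_f\le\sqrt\lambda\,\{o(1)d_*+Cn^{-\eta'}|\dot\theta|\}.
\end{equation}
We apply Theorem \ref{t:pert} and Lemma \ref{l:dot}. On $|x|\le\tau$ we use
$f\gtrsim\phi$, and on $|x|>\tau$ we use $f\gtrsim\eps|x|^{-1-\alpha}$. Since
$e^{\tau^2/2}=1/\eps$,
\[
\int_{|x|\le\tau}\frac{\eps^2\,dx}{\br x^{2+2\alpha}\phi}
\lesssim\frac\lambda{\tau^2},\qquad
\int_{|x|>\tau}\frac{\eps\log^2(2+|x|)}{|x|^{3+\alpha}}dx
\lesssim\frac{\lambda\log^2\tau}{\tau^2},\qquad
\int_{|x|>\tau}\frac{\eps\,dx}{|x|^{1+\alpha}}\lesssim\lambda .
\]
Thus $(1-\chi)\dot\nu^\circ-h$ and the term of $E$ containing $d_1$ have norm
$O(d\sqrt\lambda\log\tau/\tau)=o(1)d_*\sqrt\lambda$. The term containing $d_2$
has norm $O(d_2\sqrt\lambda)$. The terms containing $\|\dot\nu\|$ have norm
$O(\|\dot\nu\|)$. As $\eps\le\kappa$ and $\kappa\log\tau=o(\sqrt\lambda)$, this
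proves (\ref{red}).

\step{The tails}
On $\pm x>\tau$ we have
\[
\frac{\dot\nu^\circ}{\nu^\circ}=\frac{\dot\lambda}\lambda
\pm\frac{\dot\beta}{1\pm\beta}
+\frac{\dot\alpha}\alpha\Big(1-\alpha\log\frac{|x|}\tau\Big).
\]
These half-lines have $\nu^\circ$-mass $\lambda(1\pm\beta)/2$. On each of them
$\alpha\log(|x|/\tau)$ is standard exponential under the normalized measure.
Hence $\int h^2/\nu^\circ$ is exactly the term $\lambda\{\cdots\}$ of $J$. For
fixed $0<\xi<1$, the ratio $\phi/\nu^\circ$ tends to $0$ uniformly on
$|x|\ge(1+\xi)\tau$. The range $\tau<|x|<(1+\xi)\tau$ contributes
$O(\xi\lambda d_*^2)$ both to $\int h^2/\nu^\circ$ and to $|h|_f^2$. By
Corollary \ref{c:dens}, therefore,
$|h|_f^2=\int h^2/\nu^\circ+o(1)\lambda d_*^2$.

The Cauchy--Schwarz inequality on $|x|>\tau$ shows that the inner products of
$h$ with $x\phi$ and $(x^2-1)\phi$ are $o(1)\sqrt\lambda\,d_*$. Altogether
\[
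\sqrt{I_n}=(1+o(1))\sqrt J+O(n^{-\eta'}\sqrt\lambda\,|\dot\theta|).
\]
We square this and use $2\sqrt{J\lambda}\,|\dot\theta|\le J+\lambda|\dot\theta|^2$.
\end{pf}

\begin{pf}{Corollary \ref{c:peak}}
By Lemma \ref{l:norm}, $m\to\infty$ and $\log\tau=o(m)$. For $\dot\alpha=1$,
(\ref{deps}) then gives $\dot\lambda/\lambda=-(1+o(1))m$, while
$\dot\beta=O(1)$. Minimizing over $(\dot\mu,\dot\sigma)$ is the same as
minimizing over $(\dot\mu,\dot s)$. This proves the first assertion. The rest
follows from (\ref{defs}) and (\ref{eps}). In case (i), $\eps\sim\Delta$,
$m\sim1/\Delta$ and $\tau^\alpha\sim2\log(1/\Delta)$. In case (ii),
$2b=L+O(\log L)$, and hence
\[
\eps\sim\frac{2\Psi(u)}L,\qquad m\sim\frac{L\,\Psi'(u)}{2\Psi(u)},\qquad
\tau^\alpha\sim2\log L .
\]
In case (iii), $B^2\sim n\sigma_p^2$, $m\sim L/2$ and $\tau^2\sim(\alpha-2)L$.
\end{pf}

\begin{pf}{Corollary \ref{c:trough}}
Let $c_\alpha,a_\alpha$ be the values of $c,a$ for $\St_\alpha$. Since
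$\St_2(x)=(2+x^2)^{-3/2}$, we have $c_2=2$. For (\ref{mix}) we have $\beta=0$,
$c=\gamma c_\alpha$ and $a=a_\alpha+(1-\gamma)/(\gamma c_\alpha)$. When
$|\Delta|\lesssim1/L$, (\ref{deps}) gives
\begin{equation}\label{dlam}
\frac{\dot\lambda}\lambda=-(1+o(1))\,m\dot\alpha
+(1+o(1))\frac{1-\gamma}{2\gamma^2G}\,\dot\gamma,\qquad m\asymp G\asymp L .
\end{equation}
Thus $|\dot\theta|\lesssim L^2(|\dot\alpha|+|\dot\lambda/\lambda|)$, and the
additive error in Theorem \ref{t:info} is $o(1)J$. We can choose $\dot\gamma$ so
that $\dot\lambda=0$. Hence $I_n^*\sim\lambda/\alpha^2$, and
$\lambda\sim\Psi(u)/(2L\log L)$.
\end{pf}

\section{Number of observations needed to detect infinite variance}

We now drop the parametric assumption. For $0<\delta\le\Delta_0$, let $\cF_-$ be
the set of laws of $\mu+\sigma S_n$ with arbitrary $\mu,\sigma$ and with
$p\in\cP$ of index $\alpha\le2-\delta$. Let $\cF_+$ be the corresponding set
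with $\alpha\ge2+\delta$. The laws in $\cF_-$ have infinite variance and those
in $\cF_+$ have finite variance. Let $N(n,\delta)$ be the least number of
independent observations for which some test between $\cF_-$ and $\cF_+$ has all
its error probabilities at most $1/4$. The test may depend on $n$, $\delta$ and
the class $\cP$.

\begin{thm}\label{t:test}
Let $K$ be sufficiently large in terms of $\rho$. There are constants
$0<C_1<C_2$ such that, for all sufficiently large $n$ and with $L=\log n$,
\[
N(n,\delta)\asymp
\begin{cases}
\dfrac{\log(1/\delta)}\delta&\text{if }\ 1/L\le\delta\le\Delta_0,\\[3mm]
\dfrac{\log L}{L\,\delta^2}&\text{if }\ C_2/L^2\le\delta\le1/L,\\[3mm]
\dfrac{L\log L}{\delta^2}+\dfrac1{n\,\delta^{2+2/\rho}}
&\text{if }\ 0<\delta\le C_1/L^2 .
\end{cases}
\]
\end{thm}

The first line is what (\ref{matsui}) predicts. The second corresponds to the
peak of Corollary \ref{c:peak}(ii), although $p$ is now unknown. The third
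combines Corollary \ref{c:trough} with the rate of Hall and Welsh (1984) for
individually observed shocks. As $\delta$ decreases from $C_2/L^2$ to $C_1/L^2$,
the order of $N(n,\delta)$ rises from $L^3\log L$ to $L^5\log L$. We do not
locate the change more precisely within this interval.

Formula (\ref{deps}) explains the change. Near $\alpha=2$, moving $\alpha$ by
$\delta$ moves $\log\eps$ by an amount of order $\delta L$. Changing the body of
$p$ moves $\log\eps$ by at most $O(1/L)$. So the frequency of outliers reveals
$\alpha$ up to $O(L^{-2})$, and finer information must come from their relative
sizes.

The test below uses five sample quantiles, in the spirit of Pickands (1975) and
McCulloch (1986).

\begin{pf}{Theorem \ref{t:test}}
Put $\eps_\delta=\max(\delta,1/L)$.

\step{Lower bounds}
Let $d_H$ be the $L^2$ distance between square roots of densities. For any
$P\in\cF_-$ and $\tilde P\in\cF_+$, a test with errors at most $1/4$ requires
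$N\ge1/\{4d_H^2(P,\tilde P)\}$. Along a path in a smooth family,
$d_H\le\frac12\int\sqrt{I_n}$. We use paths parametrized by
$\alpha\in[2-\delta,2+\delta]$ in the family (\ref{mix}), with $\mu=0$ and $s=1$.

First keep $\gamma=1/2$. By Theorem \ref{t:info}, $I_n\lesssim\lambda m^2$. Also
$\lambda\lesssim\eps/\log(1/\eps)$, because $\eps\gtrsim\Delta$ implies that
$\tau^\Delta$ is bounded. By (\ref{deps}), $\eps$ decreases in $\alpha$ and
$|\dot\eps|\asymp m\eps$. Its largest value on the path is of order
$\eps_\delta$. Therefore
\[
d_H\lesssim\int\frac{|\dot\eps|\,d\alpha}{\sqrt{\eps\log(1/\eps)}}
\lesssim\sqrt{\frac{\eps_\delta}{\log(1/\eps_\delta)}} .
\]
If $\delta\le1/L$, then $I_n\lesssim L/\log L$ on the path, and
$d_H^2\lesssim\delta^2L/\log L$. These are the first two lower bounds.

Next let $\gamma(\alpha)$ solve the differential equation $\dot\lambda=0$ with
$\gamma(2)=1/2$. By (\ref{dlam}), $|\gamma'|\lesssim L^2$. So the solution stays
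in $(1/3,2/3)$ for $|\alpha-2|\le C_1/L^2$, if $C_1$ is small. Along this path
$I_n\lesssim\lambda(1+n^{-\eta'}L^4)\lesssim1/(L\log L)$. Hence
$d_H^2\lesssim\delta^2/(L\log L)$.

The last term comes from the argument of Hall and Welsh (1984). Put
$x_0=\delta^{-1/\rho}$ and $\tilde p=\St_{2+\delta}$. Let $p$ be the density
proportional to $\tilde p(x)(1+x^2/x_0^2)^\delta$, which has index $2-\delta$.
For $|x|\ge1$ the function $\delta\log(1+x_0^2/x^2)$, and $x$ times its
derivative, are $O(\delta x_0^\rho|x|^{-\rho})=O(|x|^{-\rho})$, with constants
depending only on $\rho$. So $p\in\cP$ for large $K$. Furthermore
\[
d_H^2(p,\tilde p)\le\int\tilde p\,\{(1+x^2/x_0^2)^\delta-1\}^2dx
\lesssim\delta^2x_0^{-2}=\delta^{2+2/\rho}.
\]
The squared distance between the laws of the two sums is at most $n$ times this.

\step{The test}
Let $v_0=c_0\eps_\delta/\log(1/\eps_\delta)$ with a small constant $c_0$. Choose
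$0<v\le v_0$ and $0<\omega\le1/10$, and put
\[
(v_1,\dots,v_5)=(1/4,\ 3/4,\ v,\ 1-v,\ 1-v/2).
\]
Let $Z_j$ be the $\lceil Nv_j\rceil$-th order statistic of the $N$ observations.
We say that a law $P$ \emph{fits} if
\[
|P(-\infty,Z_j]-v_j|<\omega\min(v_j,1-v_j),\qquad j=1,\dots,5 .
\]
Chebyshev's inequality for uniform order statistics shows that the true law fits
with probability at least $3/4$ when $N\ge C/(v\omega^2)$. We decide for $\cF_+$
if some member of $\cF_+$ fits, and for $\cF_-$ otherwise. Hence
\begin{equation}\label{upper}
N(n,\delta)\lesssim1/(v\omega^2),
\end{equation}
provided that no sample is fitted both by some $P\in\cF_-$ and by some
$\tilde P\in\cF_+$. Suppose that both fit. We mark the quantities belonging to
$\tilde P$ by a tilde, and we shall reach a contradiction for suitable $v$ and
$\omega$.

\step{Rough comparison}
Let $x_j$ and $\tilde x_j$ be the values of $Z_j$ on the scales of $T$ and
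$\tilde T$. Then $\tilde x_j=\mu_0+s_0x_j$ for some $\mu_0$ and $s_0>0$. Both $T$
and $\tilde T$ are close to $N(0,1)$, so $x_1,\tilde x_1\in[-1,-\frac12]$ and
$x_2,\tilde x_2\in[\frac12,1]$. Thus $\frac12\le s_0\le2$ and $|\mu_0|\le3$.

Put $H(x)=\Pr(T>x)$ and $\Pi(x)=\eps_+x^{-\alpha}/\alpha$. For $x\ge2$, Theorem
\ref{t:dens} gives
\begin{equation}\label{tail}
H(x)=\Pi(x)\{1+O(x^{-1}+(Bx)^{-\rho})\}+O(e^{-x^2/2}),
\end{equation}
where the last term is nonnegative. The same holds for $\tilde T$, and for the
left tails. Since $\alpha<2$ and $\eps\gtrsim\eps_\delta$, it follows that
$x_j^2\gtrsim\eps_\delta/v$ for $j=3,4,5$. If $c_0$ is small, then
$v\log(1/v)/\eps_\delta$ is small. We fix $c_0$ so that
\begin{equation}\label{far}
\min(x_j^2,\tilde x_j^2)\ge10\log(1/v),\qquad j=3,4,5 .
\end{equation}
The normal terms in (\ref{tail}) are then negligible at these points. With
$t=x_4$ we conclude that $|x_j|\asymp|\tilde x_j|\asymp t$ for $j=3,4,5$, and
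\begin{equation}\label{level}
\eps\asymp vt^\alpha\le vt^{\tilde\alpha}\asymp\tilde\eps .
\end{equation}
Now $\Delta>0>\tilde\Delta$ and $b\asymp\tilde b\asymp L$. By (\ref{eps}), the
inequality $\eps\lesssim\tilde\eps$ forces
\begin{equation}\label{window}
\Delta+|\tilde\Delta|\le C_3/L,\qquad\eps\asymp\tilde\eps\asymp1/L,\qquad
B\asymp\tilde B,
\end{equation}
for a constant $C_3\ge1$. If $\delta>C_3/L$ this is a contradiction. In that case
(\ref{upper}), with $v=v_0$ and $\omega=1/10$, is the required bound. From now on
$\delta\le C_3/L$. Then $v\le1/L$, and $t\to\infty$ as $n\to\infty$.

\step{Fine comparison}
Put
\[
d=|\log(\tilde\eps_+/\eps_+)|+|\log(\tilde\eps_-/\eps_-)|+(\tilde\alpha-\alpha),
\qquad\zeta=\tilde\nu-\nu,\qquad\zeta^\circ=\tilde\nu^\circ-\nu^\circ .
\]
For $0\le u\le1$ the function $\nu_u=\nu+u\zeta$ is
$(\max(\eps,\tilde\eps),\alpha)$-admissible, and
\[
\tilde f-f=\int_0^1\zeta*(\nu_u/n)^{*(n-1)}du .
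\]
By (\ref{class}) and (\ref{window}), Theorem \ref{t:pert} applies with
$d_1\lesssim d$, $d_2\lesssim B^{-\rho}$ and $\rho'=\rho$. For $C/B\le|y|\le1$ we
have
\[
|\zeta(y)|\lesssim\eps|y|^{-3}\big\{d(1+|\log|y||)+(B|y|)^{-\rho}\big\}.
\]
The range $|y|\le C/B$ contributes $O(nB^{-3})=O(\eps/B)$ to
$\int|y|^3|\zeta|$. By (\ref{unit}),
$\int_{|y|\le1}y^2\zeta=-\int_{|y|>1}y^2(\zeta-\zeta^\circ)$. Hence
$\|\zeta\|\lesssim\eps d+B^{-\rho}$, and Theorem \ref{t:pert} gives the same
bound for $\int|\tilde f-f|$. Since $\tilde f\gtrsim1$ on $[-1,1]$, the fit at
$j=1,2$ implies
\begin{equation}\label{locsc}
|\mu_0|+|s_0-1|\lesssim\omega+\eps d+B^{-\rho}.
\end{equation}

Write $H=\Pi(1+h)$ and $\tilde H=\tilde\Pi(1+\tilde h)$, and put
\[
R=\omega+\frac{d\log t}t+(Bt)^{-\rho}.
\]
Let $x$ lie between $x_j$ and $\tilde x_j$, where $j=4$ or $5$. By (\ref{far}),
$e^{-3y^2/8}\lesssim\eps y^{-6}$ for $y\ge x$, so all normal terms can be
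absorbed in the power terms. Theorem \ref{t:dens} gives
\[
|h(x)|+|\tilde h(x)|+|x\tilde h'(x)|\lesssim t^{-1}+(Bt)^{-\rho}.
\]
Integrating the estimate of Theorem \ref{t:pert} over $(x,\infty)$ gives
\[
(\tilde H-\tilde\Pi)-(H-\Pi)=O(\Pi R).
\]
Also $\Pi\asymp\tilde\Pi$, and so $|\Pi/\tilde\Pi-1|\lesssim\min(1,d\log t)$.
Therefore
\[
\tilde h-h=\frac{(\tilde H-\tilde\Pi)-(H-\Pi)}{\tilde\Pi}
+h\Big(\frac\Pi{\tilde\Pi}-1\Big)=O(R).
\]
Together with (\ref{locsc}), this shows that
$\tilde h(\tilde x_j)-h(x_j)=O(R)$ and $\log\tilde x_j=\log x_j+\log s_0+O(R)$.
Both laws fit, so $\log\tilde H(\tilde x_j)-\log H(x_j)=O(\omega)$. We arrive at
\begin{equation}\label{lin}
\log\frac{\tilde\eps_+}{\eps_+}-\log\frac{\tilde\alpha}\alpha
-(\tilde\alpha-\alpha)\log x_j-\tilde\alpha\log s_0=O(R),\qquad j=4,5 .
\end{equation}
The left tails give the same relation with $\eps_-$, $\tilde\eps_-$ and $|x_3|$.

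Since $H(x_5)/H(x_4)\le0.55/0.9$, we have $x_5/x_4\ge1.1$. Subtracting the two
relations (\ref{lin}) gives $\tilde\alpha-\alpha\lesssim R$. Next, (\ref{lin}),
its left-tail version and (\ref{locsc}) give
$d\lesssim R+(\tilde\alpha-\alpha)\log t+\eps d+B^{-\rho}$. The terms $\eps d$
and $d\log t/t$ can be absorbed on the left, so
\begin{equation}\label{dbound}
d\lesssim\omega+(\tilde\alpha-\alpha)\log t+B^{-\rho}.
\end{equation}
We insert this into $\tilde\alpha-\alpha\lesssim R$. Since $\log^2t/t\to0$, and
$\log t/t\lesssim t^{-\rho}$ for $\rho<1$, we obtain
\begin{equation}\label{abound}
\tilde\alpha-\alpha\lesssim\omega+(Bt)^{-\rho}.
\end{equation}

\step{Choice of $v$ and $\omega$}
First take $v=v_0$. By (\ref{level}), $\log t=o(L)$. We integrate (\ref{deps})
along the segment from $(\alpha,c,a)$ to $(\tilde\alpha,\tilde c,\tilde a)$, on
which $m\asymp G\asymp L$. This gives
\[
L(\tilde\alpha-\alpha)\lesssim|\log(\tilde\eps/\eps)|+1/L\le d+1/L .
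\]
With (\ref{dbound}) we find $L\delta\lesssim\omega+1/L$. This is false if
$\delta\ge C_2/L^2$ with $C_2$ large and $\omega$ is a small constant multiple of
$L\delta$. Hence (\ref{upper}) gives $N(n,\delta)\lesssim\log L/(L\delta^2)$ for
$C_2/L^2\le\delta\le C_3/L$. This completes the first two lines of the theorem.

Finally, (\ref{level}) says that $n(Bt)^{-\alpha}\asymp v$. Since $\alpha<2$,
(\ref{abound}) gives $\delta\lesssim\omega+(v/n)^{\rho/2}$. This is false for
$\omega=c_1\delta$ and $v=\min(v_0,c_1n\delta^{2/\rho})$ with a small constant
$c_1$. Now (\ref{upper}) gives the third line.
\end{pf}

\appendix
\section{Proof of Lemma \ref{l:norm}}

Let $V(x)=\int_{|y|\le x}y^2p\,dy$. By (\ref{class}), $U(x)-V(x)=O(x^{-\rho/2})$.
Since $p\le K$ and $\cP$ is tight, $V(x)\gtrsim1$ for large $x$. Write
$G(l)=\int_0^le^{\Delta y}dy$, so that $U(e^l)=c\{a+G(l)\}$. For $l\ge C$ we have
$a+G(l)\gtrsim1$, $G(l)\gtrsim1$ and $|a|\lesssim1$. Hence $a+G(l)\asymp G(l)$.
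If $|\Delta|\lesssim1/L$, this holds for every bounded $a$, because $G(l)$ is
then large. It is the only place where $p$ is used.

It follows that $e^{-\Delta l}\{a+G(l)\}\asymp\int_0^le^{-\Delta y}dy$. The left
side is thus at least $2$ when $l\ge C$ and $\Delta_0$ is small. So the
derivative of $l\mapsto\log\{e^{2l}/U(e^l)\}$, which equals
$2-e^{\Delta l}/\{a+G(l)\}$, lies in $[3/2,2]$. This gives the existence, the
size and the differentiability of $B$. Formula (\ref{eps}) follows from
$\eps=cB^\Delta/U(B)$.

Put $G_1=\int_0^bye^{\Delta y}dy$. Differentiating $2b=L+\log c+\log(a+G)$ and
$\log\eps=L+\log c-\alpha b$ gives
\[
(2-\eps)\dot b=\frac{\dot c}c+\frac{\dot a-G_1\dot\alpha}{a+G},\qquad
\frac{\dot\eps}\eps=\frac{\dot c}c-b\dot\alpha-\alpha\dot b .
\]
The bound for $\dot b$ follows from $G_1\le bG$. Since
$e^{\Delta b}=1+\Delta G$, we have
\[
\frac\alpha{2-\eps}-1=\frac{\eps-\Delta}{2-\eps}
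=\frac{1-a\Delta}{(2-\eps)(a+G)} .
\]
This yields the terms of (\ref{deps}) in $\dot c$ and $\dot a$. It also shows
that the coefficient of $-\dot\alpha$ is $b-G_1/G+O(G_1/G^2)$. Here
$b-G_1/G=m$, and it remains to check that $G_1\le G^2$. For $\Delta\ge0$ this
follows from $b\le G$. For $\Delta<0$ it follows from
$G_1=\int_0^b\{G-G(y)\}dy$ and $G-G(y)\le e^{\Delta y}G$. \hfill$\Box$

\section{Proof of Lemma \ref{l:adm}}

Condition (\ref{A1}) follows from (\ref{class}), and $\int|\nu'|\lesssim nB$. By
(\ref{unit}), the first term of (\ref{A2}) is $O(\eps B^{-\rho})$. The second is
at most
\[
C\eps\Big(B^{\alpha-3}+\int_{1/B}^1y^{2-\alpha}dy\Big).
\]
For $\alpha\le5/2$ this is $O(\eps)=o(\kappa)$. For $\alpha>5/2$ we have
$B\asymp\sqrt n$ and $\eps\asymp n^{1-\alpha/2}$, so it is
$O(L(\eps+n^{-1/2}))$. In that case
\begin{equation}\label{third}
\eps+n^{-1/2}\lesssim\eps^{1/(A-2)}=\kappa\eps^\eta\lesssim\kappa n^{-\eta/4},
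\end{equation}
and (\ref{A2}) follows.

Let $\hat p$ be the characteristic function of $p$, let $|t|\ge1$, and put
$x=B/|t|$. Suppose first that $x\ge x_1$, a large constant. For independent
$X,X'$ with density $p$,
\[
1-|\hat p(t/B)|^2\gtrsim x^{-2}\,\mathrm E\big[(X-X')^2;\ |X|,|X'|\le x\big]
\gtrsim x^{-2}V(x).
\]
Moreover $V(x)\gtrsim x^{2-\alpha}$, and
$V(B)-V(x)\lesssim x^{2-\alpha}|t|^{1/2}$ because $\alpha\ge3/2$. Thus
$V(x)\gtrsim|t|^{-1/2}V(B)\asymp|t|^{-1/2}B^2/n$, and
$n(1-|\hat p(t/B)|)\gtrsim|t|^{3/2}$.

Now let $x<x_1$, and choose a bounded interval of probability at least $1/2$. If
$\xi>0$ is a small constant, then for every real $\vartheta$ the points $y$ of
this interval with $1-\cos(y/x-\vartheta)\le\xi$ form a set of length at most
$1/(4K)$. Since $p\le K$, we get $1-|\hat p(t/B)|\ge\xi/4$. This proves
(\ref{A3}). \hfill$\Box$

\section{Proof of Lemma \ref{l:small}}

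By (\ref{A2}) and H\"older's inequality, $1/n\lesssim\kappa^2\le\eps$. Put
$\tau=\sqrt{2\log(1/\eps)}$. Every factor $e^{C\tau}$ is then $\eps^{-o(1)}$, and
hence $n^{o(1)}$. For $z=\xi+it$ let $M(z)=n^{-1}\int e^{zy}\chi\nu\,dy$. By
(\ref{A1}), (\ref{A2}) and Taylor's formula,
\begin{equation}\label{M}
M(z)=1+n^{-1}\big\{z^2/2+O(\kappa\br z^3e^{2|\xi|})\big\}.
\end{equation}
Taking $z=\pm1$ proves (i).

Let $|\xi|\le4\tau$ and $n/3\le j\le n$. The function
$(e^{\xi y}-e^{-2|\xi|})\chi\nu$ is nonnegative. Therefore
\[
|M(z)|\le M(\xi)-e^{-2|\xi|}\{M(0)-|M(it)|\}.
\]
For $|t|\ge1$, (\ref{A3}) and $\int w\lesssim\eps$ give
$M(0)-|M(it)|\gtrsim\min(|t|,n)/n$. By (\ref{M}),
$M(\xi)\le1+(\xi^2/2+1)/n$. Hence, for all $t$,
\[
|M(z)|^j\lesssim\exp\big\{\xi^2/2-e^{-2|\xi|}\min(|t|,n)/C\big\}.
\]
We use this for $|t|\le n^4$. For $|t|>n^4$ we use $|M(z)|\le n^3/|t|$, which
follows from (\ref{A3}) by integration by parts. The result is
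\begin{equation}\label{Mint}
\int\br t^4|M(\xi+it)|^jdt\lesssim e^{\xi^2/2+10|\xi|}.
\end{equation}

Given $x$, let $\xi$ be the point of $[-4\tau,4\tau]$ nearest to $x$. Fourier
inversion on the line $\mathrm{Re}\,z=\xi$ gives
$|D*q_j(x)|\lesssim e^{C|\xi|}e^{\xi^2/2-\xi x}$. For $|x|\le4\tau$ this is
$e^{C|x|-x^2/2}\lesssim e^{-3x^2/8}$. For $|x|>4\tau$ it is at most
$\exp(4C\tau-4\tau^2-\tau|x|)\le\eps^2e^{-|x|}$. This proves (iii).

For $|t|\le\kappa^{-1/8}$, (\ref{M}) gives
$M(z)^n=e^{z^2/2}\{1+O(\kappa^{1/2})\}$. By (\ref{Mint}), the integral of
$\br z(|M(z)|^n+|e^{z^2/2}|)$ over $|t|>\kappa^{-1/8}$ is
$O(\kappa^{3/8}e^{C\tau}e^{\xi^2/2})$. Thus
\[
\int\br z\,|M(z)^n-e^{z^2/2}|\,dt\lesssim\kappa^{1/4}e^{\xi^2/2}.
\]
Inversion with the same choice of $\xi$ proves (ii). \hfill$\Box$

\section{Proof of Lemma \ref{l:conv}}

For $|x|\le1$ the bounds for $h_1*h_2$ are immediate, and by symmetry we may take
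$x>1$. Then
\[
h_1*h_2(x)=\int_{y\le x/2}h_1(y)h_2(x-y)dy+\int_{y\le x/2}h_2(y)h_1(x-y)dy .
\]
In the first integral $h_2(x-y)=h_2(x)+O([h_2]|y|x^{-2-\alpha})$. Furthermore
$\int|yh_1|\lesssim[h_1]$ and $\int_{y>x/2}|h_1|\lesssim[h_1]/x$. The second
integral is treated in the same way, and the expansion follows. Differentiating
the display gives integrals of order $[h_1][h_2]x^{-2-\alpha}$ and boundary terms
of order $[h_1][h_2]x^{-2-2\alpha}$. The assertions about $Q$ follow from the
mean value theorem and $\br x\le\br{x-z}\br z$. \hfill$\Box$

\section{Proof of Lemma \ref{l:dot}}

Differentiating $\int\nu=n$ and $\int y\nu=0$ gives
$\int\dot\nu=\int y\dot\nu=0$. The bound for $d_1$ follows from
$\dot\nu^\circ=\nu^\circ(\dot\eps_\pm/\eps_\pm-\dot\alpha\log|y|)$. By Lemma
\ref{l:norm}, $|\dot b|+d\lesssim L|\dot\theta|$. Hence
\begin{align*}
|\dot\nu-\dot\nu^\circ|&\lesssim L|\dot\theta|\,\eps|y|^{-1-\alpha}
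(B|y|)^{-\rho}(1+|\log|y||)&&(|y|>1/B),\\
|\dot\nu|&\lesssim L|\dot\theta|\,nB&&(|y|\le1/B).
\end{align*}
The first line gives $d_2\lesssim LB^{-\rho}|\dot\theta|$. Differentiating
(\ref{unit}), and using $\alpha+\rho-2\ge\rho/2$, we find
\[
\Big|\int_{|y|\le1}y^2\dot\nu\Big|+\int_{|y|>1}|y\dot\nu|
\lesssim\eps d+\eps LB^{-\rho}|\dot\theta| .
\]
The integral $\int_{|y|\le1}|y|^3|\dot\nu|$ is
$O(\eps d+\eps LB^{-\rho/4}|\dot\theta|)$ if $\alpha\le5/2$. If $\alpha>5/2$ it
is $O(L^3(\eps+n^{-1/2})|\dot\theta|)$, and (\ref{third}) applies. Finally
$n^{-3}\int|\dot\nu|\lesssim L^2n^{-2}|\dot\theta|$, while
$\kappa\gtrsim n^{-1/2}$. Since $B\gtrsim\sqrt n$, the lemma holds for any
$\eta'<\min(\rho/8,\eta/4)$. \hfill$\Box$

\end{document}
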